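# Cramér–Chernoff inequalities for mean field particle models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Moral and Rio extended the inequalities of Hoeffding, Bennett and Bernstein to discrete generation mean field particle models. For independent variables, these inequalities are relaxations of the Cramér–Chernoff bound, whose exponent is the exact large deviation rate. We prove a bound of this stronger kind for mean field particle models, for every population size and under the regularity assumptions of Del Moral and Rio. Its exponent is exact to first order for moderate and for large deviations. For stable flows it is uniform in time when a slope parameter is small, and an example shows that this restriction is needed.

For the genetic approximation of a stable Feynman–Kac flow there is no restriction. The occupation measure belongs to an intersection of half-spaces with probability at most $\exp(-x+c\log^2(2+x))$, where $x$ is the exact large deviation exponent. The constant $c$ is independent of the time, the population size and the set.

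## 1. Introduction

### 1.1. Mean field particle models

Consider measurable spaces $(E_n)_{n\ge0}$, and write $\mathcal P(E_n)$ for the probability measures on $E_n$. For $n\ge1$ and $\mu\in\mathcal P(E_{n-1})$, let $K_{n,\mu}$ be a Markov kernel from $E_{n-1}$ to $E_n$. An initial law $\eta_0$ determines the nonlinear flow
$$\eta_n=\Phi_n(\eta_{n-1}),\qquad \Phi_n(\mu):=\mu K_{n,\mu}.$$
The associated particle model is a Markov chain $\xi_n=(\xi_n^i)_{1\le i\le N}$, with occupation measures $\eta_n^N=N^{-1}\sum_i\delta_{\xi_n^i}$. Given the past, the variables $\xi_n^i$ are independent with laws $K_{n,\eta^N_{n-1}}(\xi^i_{n-1},\cdot)$. To include time $0$, we take $E_{-1}$ to be a single point and set $K_{0,\mu}=\Phi_0(\mu)=\eta_0$. We keep the measurability conventions of Del Moral and Rio [10]. Particle filters, genetic algorithms and discretized McKean–Vlasov diffusions all have this form.

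We write $\mathcal B(E)$ for the bounded measurable functions, and $\operatorname{Osc}_1(E)$ for those with oscillation at most $1$. For a signed measure $\nu$ of mass zero and an integral operator $M$ of constant mass, put
$$|\nu|=\sup_{h\in\operatorname{Osc}_1}|\nu(h)|,\qquad \beta(M)=\sup_{h\in\operatorname{Osc}_1}\operatorname{osc}(Mh).$$
For a random signed measure $\Delta$ of mass zero, put
$$\|\Delta\|_q=\sup_{h\in\operatorname{Osc}_1}\big(\mathbb E|\Delta(h)|^q\big)^{1/q}.$$
Relative entropy is denoted by $\operatorname{Ent}(\cdot|\cdot)$. Finally, $\Phi_{p,n}=\Phi_n\circ\dots\circ\Phi_{p+1}$.

### 1.2. Description of the main results

Fix $f\in\operatorname{Osc}_1(E_n)$. Theorem 1.2 of [10] states that, with probability at least $1-e^{-x}$,
$$(\eta_n^N-\eta_n)(f)\le \frac{r_n}{N}\big(1+\varepsilon_0^{-1}(x)\big)+\beta_n\sqrt{\frac{2x}{N}},\tag{1.1}$$
where $\varepsilon_0(t)=(t-\log(1+t))/2$. The parameters $\beta_n$ and $r_n$ measure the first-order and second-order terms of the semigroup $\Phi_{p,n}$. The same theorem gives a Bennett inequality with a worst-case variance.

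This approach is developed further in [4, 7]. Time-uniform estimates have since been obtained in continuous time [14] and for noncompact models [5]. These bounds are expressed through stability constants, and in general they do not give the true exponent. That exponent is known asymptotically and at a fixed time, from the large deviation principles of [3, 6] and the moderate deviation principles of [8, 11]. Finite-size bounds with the exact rate are available for independent samples [2] and for suitable functions on product spaces [1, 13]. We are not aware of such bounds for the present models.

To define the rate, let $g=(g_0,\dots,g_n)$ with $g_p\in\mathcal B(E_p)$, and twist the transitions:
$$K^g_{p,\mu}(x,dy)=\frac{K_{p,\mu}(x,dy)\,e^{g_p(y)}}{K_{p,\mu}(e^{g_p})(x)},\qquad \mu_p^g=\mu^g_{p-1}K^g_{p,\mu^g_{p-1}}.$$
The cost of the twist is
$$J(g)=\sum_{p=0}^nj_p(\mu^g_{p-1}),\qquad j_p(\mu)=\int\mu(dx)\operatorname{Ent}\big(K^g_{p,\mu}(x,\cdot)\,\big|\,K_{p,\mu}(x,\cdot)\big).$$
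For $a\ge0$, set
$$I_n(a)=\inf\{J(g):(\mu^g_n-\eta_n)(f)\ge a\}.$$
This is the exact large deviation rate of the upper tail (Proposition 4.2). We do not assume that it is convex. Its largest $\lambda$-Lipschitz minorant is
$$I_{n,\lambda}(a)=\inf_{0\le b\le a}\{I_n(b)+\lambda(a-b)\}=\inf_g\Big\{J(g)+\lambda\big(a-(\mu_n^g-\eta_n)(f)\big)_+\Big\}.\tag{1.2}$$
Thus $I_{n,\lambda}(a)=I_n(a)$ when the slope of $I_n$ on $[0,a]$ is at most $\lambda$. For every $a>0$, $I_{n,\lambda}(a)$ increases to $I_n(a-)$ as $\lambda\to\infty$.

Our assumptions are stated precisely in Section 3. All their constants are bounded by one number $\ell\ge1$.

- Condition (R) consists of the regularity assumptions of [10].
- Condition (S) asks that (R) hold uniformly in time and that $\beta_n$ and $r_n$ be bounded.
- Condition (R′) is an optional second-order assumption on the kernels, satisfied by the three classes of examples of [10].

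**Theorem 1.1.** *Assume* (R).

(i) *For every $n\ge0$ and $L>0$ there is a constant $c=c(\ell,n,L)$ such that, for all $N\ge1$, $f\in\operatorname{Osc}_1(E_n)$, $a\ge0$, $0<\lambda\le L$ and $0<\varepsilon\le1/2$,*
$$\log\mathbb P\big((\eta_n^N-\eta_n)(f)\ge a\big)\le-(1-\varepsilon)N I_{n,\lambda}(a)+\frac{c\lambda}{\varepsilon}+c\lambda^2\sqrt{\frac N\varepsilon}.\tag{1.3}$$
*Consequently, with $x=NI_{n,\lambda}(a)$ and a larger $c$,*
$$\mathbb P\big((\eta_n^N-\eta_n)(f)\ge a\big)\le\exp\Big(-x+c\sqrt{\lambda x}+c(\lambda^4Nx)^{1/3}\Big).\tag{1.4}$$

(ii) *Under* (S), *there are $L>0$ and $c$, depending only on $\ell$, for which these bounds hold for all $n$.*

*In both parts, the last term in* (1.3) *and in the exponent of* (1.4) *can be deleted under* (R′).

For fixed $a$ and $\lambda$, the loss in the exponent is $O(N^{2/3})$, and $O(N^{1/2})$ under (R′). For small deviations, the theorem gives a time-uniform Gaussian bound with the exact variance of the central limit theorem (Corollary 4.3). This closes the gap between the two variances noted after Theorem 1.2 of [10]. Part (ii) is false for large $L$, as we show in Section 2.3.

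The second theorem concerns Feynman–Kac flows, approximated with the kernels $K_{n,\mu}(x,\cdot)=\Phi_n(\mu)$. It uses the stability condition (F) of Section 2.1, which follows from the mixing condition $(M)_m$ of [10]. Put
$$\mathcal I_n(\nu)=\inf\Big\{\sum_{p=0}^n\operatorname{Ent}\big(\mu_p\,|\,\Phi_p(\mu_{p-1})\big):\ \mu_p\in\mathcal P(E_p),\ \mu_n=\nu\Big\}.$$

**Theorem 1.2.** *Under* (F) *there is a constant $c$, depending only on the constants in* (F), *with the following property. Let $n\ge0$ and $N\ge1$. Let $\mathcal C\subset\mathcal P(E_n)$ be a countable intersection of half-spaces $\{\nu:\nu(h)\ge t\}$, with $h\in\mathcal B(E_n)$ and $t\in\mathbb R$. Then*
$$\mathbb P(\eta_n^N\in\mathcal C)\le\exp\big(-x+c\log^2(2+x)\big),\qquad x=N\inf_{\mathcal C}\mathcal I_n.$$
*If $x=\infty$, the probability is zero.*

For independent samples this holds with $c=0$, by Csiszár's inequality [2]. Unlike the constants in [10], those in our two theorems are not tracked numerically. We do not claim that the remainder terms are optimal.

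Section 2 contains examples, and Section 3 states the assumptions. Section 4 sharpens (1.1) with explicit constants and derives consequences of the theorems. The theorems are proved in Section 5, and three technical lemmas are proved in the Appendix.

## 2. Some examples

Call a bounded function $F$ on $\mathcal P(E)$ *regular with constant $\ell$* if, for each $\mu$, there are a function $d$ and a positive measure $R$ on pairs of functions such that, for all $\nu$,
$$|F(\nu)-F(\mu)-(\nu-\mu)(d)|\le\int|(\nu-\mu)(h_1)\,(\nu-\mu)(h_2)|\,R(dh_1,dh_2),\tag{2.1}$$
with $\operatorname{osc}(d)\le\ell$ and $\int\operatorname{osc}(h_1)\operatorname{osc}(h_2)\,dR\le\ell$. Sums and products of regular functions are regular.

Condition (R′) will require the functions $\mu\mapsto\mu(\theta K_{n,\mu}w)$ to be regular for bounded $\theta$ and $w$. Condition (R) is verified in [10] for the models of Sections 2.1 and 2.2, so we only check (R′).

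### 2.1. Feynman–Kac models

Let $Q_n(x,dy)=G_{n-1}(x)M_n(x,dy)$, where the $M_n$ are Markov kernels and each potential is bounded above and away from zero. Set $\Phi_n(\mu)=\mu Q_n/\mu(G_{n-1})$. The usual kernels are
$$K_{n,\mu}(x,\cdot)=\alpha G_{n-1}(x)M_n(x,\cdot)+(1-\alpha G_{n-1}(x))\Phi_n(\mu),$$
with a constant $\alpha\ge0$ such that $\alpha G_{n-1}\le1$. Then $\mu(\theta K_{n,\mu}w)$ is a linear function plus a product of two regular functions, so (R′) holds. Theorem 1.2 concerns $\alpha=0$.

Write $Q_{p,n}=Q_{p+1}\cdots Q_n$ and $P_{p,n}h=Q_{p,n}h/Q_{p,n}1$. Our stability condition is that, for some $\ell\ge1$ and $\rho\in(0,1)$,
$$q_{p,n}:=\sup_{x,y}\frac{Q_{p,n}1(x)}{Q_{p,n}1(y)}\le\ell,\qquad\beta(P_{p,n})\le\ell\rho^{n-p}\qquad(0\le p\le n).\tag{F}$$
By [10, Appendix A.3], a time homogeneous model satisfies (F) when $M^m(x,\cdot)\ge\epsilon M^m(y,\cdot)$ for some $m\ge1$, some $\epsilon>0$ and all $x,y$. The same appendix bounds the first-order and second-order constants of $\Phi_{p,n}$ by $2q_{p,n}\beta(P_{p,n})$ and $4q_{p,n}^3\beta(P_{p,n})$. Hence (F) makes $\beta_n$ and $r_n$ bounded.

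### 2.2. Gaussian models and models of gases

Let $K_\mu(x,\cdot)$ be Gaussian with variance $1$ and mean $u(x)+\mu(\psi)v(x)$, where $\psi$ and $v$ are bounded. Then $K_\mu w(x)$ is a function of $\mu(\psi)$ whose first two derivatives are bounded uniformly in $x$. Taylor's formula gives (R′).

In McKean's model of gases, $K_\mu=\int\pi(ds)\mu(a_s)M_s$, where $a_s\ge0$, $\int\pi(ds)a_s=1$ and $\int\pi(ds)\operatorname{osc}(a_s)<\infty$. The function
$$\mu(\theta K_\mu w)=\int\pi(ds)\,\mu(a_s)\,\mu(\theta M_sw)$$
is quadratic, and expanding it gives (R′).

### 2.3. A stable model that amplifies collisions

Let $\eta_0$ be uniform on $E_0=\{1,\dots,D\}$, and let $E_p=\{0,1\}$ for $p\ge1$. Take $K_{p,\mu}(x,\cdot)=\Phi_p(\mu)$, with
$$\Phi_1(\mu)\{1\}=\sum_j\mu\{j\}^2,\qquad\Phi_p(\mu)\{1\}=\tfrac12\mu\{1\}\quad(p\ge2).$$
The sum of squares is the average of $\mu(h)^2$ over $h\in\{-1,1\}^D$. Therefore (R), (R′) and (S) hold with $\ell$ independent of $D$. Take $n\ge2$, $N=2^{n-1}$ and $f=1_{\{1\}}$.

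Since $\sum_j\eta_0^N\{j\}^2\ge1/N$, some particle is in state $1$ at time $1$ with probability at least $1/5$. Suppose that at least $k=2^{p-2}$ particles are in state $1$ at time $p-1$. Split the next generation into $2k$ equal groups. Independently, each group contains a particle in state $1$ with probability at least $1-e^{-1/4}\ge1/5$. Thus all particles are in state $1$ at time $n$ with probability at least $5^{-(1+2+4+\dots+N)}$, and
$$\mathbb P\big((\eta_n^N-\eta_n)(f)\ge1/2\big)\ge25^{-N}.$$

Now apply the inequality $\mu(B)\log(1/\pi(B))\le\operatorname{Ent}(\mu|\pi)+\log2$ successively at times $0,\dots,n$. As $D\to\infty$, it shows that $\max_j\mu_0^g\{j\}\to0$, and then that $\mu_p^g\{1\}\to0$ for $1\le p\le n$, uniformly over $J(g)\le8$. Hence $I_{n,16}(1/2)\to8$.

With $\varepsilon=1/2$, inequality (1.3) therefore forces
$$(4-\log25)N\le c(\ell,n,16)\big(32+256\sqrt{2N}\big).$$
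So the constant must grow at least like $2^{n/2}$, even among stable models.

## 3. Some regularity properties

**Condition (R).** For every time $p$ under consideration, every $\mu\in\mathcal P(E_{p-1})$ and every $h\in\operatorname{Osc}_1(E_p)$:

- The function $\nu\mapsto\Phi_p(\nu)(h)$ satisfies (2.1) with constant $\ell$ and $d=D_\mu\Phi_p(h)$, where $D_\mu\Phi_p$ is a bounded integral operator of mass zero.
- There is a positive measure $T$ with $\int\operatorname{osc}(h')\,T(dh')\le\ell$ such that, for all $\nu$,
$$\|(K_{p,\nu}-K_{p,\mu})h\|_\infty\le\int|(\nu-\mu)(h')|\,T(dh').\tag{3.1}$$

These are the conditions $\Phi_p\in\Upsilon(E_{p-1},E_p)$ and $(K)$ of [10]. We write
$$\mathcal R_p(\nu,\mu)=\Phi_p(\nu)-\Phi_p(\mu)-(\nu-\mu)D_\mu\Phi_p.$$

By [10, Lemma A.1], the maps $\Phi_{p,n}$ have expansions of the same type, and their derivatives obey the chain rule. Let $\delta_{p,n}$ be the corresponding bound on $\int\operatorname{osc}(h_1)\operatorname{osc}(h_2)\,dR$, and set
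$$\beta_{p,n}=\sup_\mu\beta(D_\mu\Phi_{p,n}),\qquad\beta_n^2=\sum_{p=0}^n\beta_{p,n}^2,\qquad r_n=\sum_{p=0}^n\delta_{p,n}.$$

**Condition (S).** Condition (R) holds at all times, and $\beta_n\le\ell$ and $r_n\le\ell$ for all $n$.

**Condition (R′).** Whenever $\|\theta\|_\infty,\|w\|_\infty\le1$, the functions $\mu\mapsto\mu(\theta K_{p,\mu}w)$ are regular with constant $\ell$.

Subdividing the segment from $\mu$ to $\nu$ gives
$$|\Phi_{p,n}(\nu)-\Phi_{p,n}(\mu)|\le\beta_{p,n}|\nu-\mu|.\tag{3.2}$$
By telescoping, every sequence of probability measures $(\mu_q)$ then satisfies
$$|\mu_p-\eta_p|\le\sum_{q\le p}\beta_{q,p}\,|\mu_q-\Phi_q(\mu_{q-1})|.\tag{3.3}$$

Let $\nu$ be random and $\mu$ deterministic. By Minkowski's inequality, the right side of (3.1) has $\mathbb L_2$ norm at most $\ell\|\nu-\mu\|_2$. Using also the Cauchy–Schwarz inequality in (2.1), we get
$$\|\Phi_p(\nu)-\Phi_p(\mu)\|_2\le(1+\ell)\|\nu-\mu\|_2,\qquad\|\mathcal R_p(\nu,\mu)\|_1\le\ell\|\nu-\mu\|_2^2.\tag{3.4}$$

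The next two lemmas are proved in the Appendix.

**Lemma 3.1.** *Under* (S) *there are $\bar\gamma>0$, $\rho\in(0,1)$ and $C$, depending only on $\ell$, with the following property. If $|\mu_i-\Phi_i(\mu_{i-1})|\le\bar\gamma$ for $q<i<p$, then*
$$\beta\big(D_{\mu_q}\Phi_{q+1}\cdots D_{\mu_{p-1}}\Phi_p\big)\le C\rho^{p-q}.$$
*In particular, $\beta_{q,p}\le C\rho^{p-q}$.*

**Lemma 3.2.** *Assume* (R). *Let $\gamma=\operatorname{osc}(g_p)\le\Gamma$, and set $\mathcal A_p(\mu)=\mu K^g_{p,\mu}-\Phi_p(\mu)$. Then $|\mathcal A_p(\mu)|\le\gamma$. For random $\nu$, deterministic $\mu$ and $\Delta=\nu-\mu$,*
$$\|\mathcal A_p(\nu)-\mathcal A_p(\mu)\|_2\le C\gamma\|\Delta\|_2,\qquad\|j_p(\nu)-j_p(\mu)\|_{\mathbb L_2}\le C\gamma^2\|\Delta\|_2,$$
*where $C=C(\ell,\Gamma)$. Under* (R′) *we also have*
$$|\mathbb E\mathcal A_p(\nu)-\mathcal A_p(\mu)|\le C\gamma\big(|\mathbb E\Delta|+\|\Delta\|_2^2\big),\qquad|\mathbb Ej_p(\nu)-j_p(\mu)|\le C\gamma^2\big(|\mathbb E\Delta|+\|\Delta\|_2^2\big).$$

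We shall also use the density of the twisted particle model with respect to the original one:
$$\mathcal L_g=\exp\Big(N\sum_{p=0}^n\big[\eta_p^N(g_p)-\eta^N_{p-1}\big(\log K_{p,\eta^N_{p-1}}e^{g_p}\big)\big]\Big),\qquad\mathbb E\mathcal L_g=1.$$
In terms of the local sampling errors $S_p=\eta_p^N-\eta^N_{p-1}K^g_{p,\eta^N_{p-1}}$, it satisfies
$$\frac1N\log\mathcal L_g=\sum_{p=0}^n\big[S_p(g_p)+j_p(\eta^N_{p-1})\big].\tag{3.5}$$

## 4. Some exponential inequalities

We first show that the second-order term in (1.1) need not depend on $x$. The proof applies the bounded differences method [15] to the telescoping decomposition of [10]. It is independent of our two theorems and will be used in their proofs.

**Proposition 4.1.** *Under* (R), *for all $t\ge0$,*
$$\mathbb P\Big((\eta_n^N-\eta_n)(f)\ge\frac{r_n}{4N}+t\Big)\le\exp(-2Nt^2/\beta_n^2).$$

*Proof.* Write $(\eta_n^N-\eta_n)(f)=\sum_pX_p$, with
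$$X_p=\Phi_{p,n}(\eta_p^N)(f)-\Phi_{p,n}(\Phi_p(\eta^N_{p-1}))(f).$$
Condition on the generations before $p$. Then $\eta_p^N(h)$ has mean $\Phi_p(\eta^N_{p-1})(h)$ and variance at most $\operatorname{osc}(h)^2/(4N)$. The first-order expansion shows that the conditional mean of $X_p$ is at most $\delta_{p,n}/(4N)$.

By (3.2), moving one particle changes $X_p$ by at most $\beta_{p,n}/N$. For $u>0$, the bounded differences inequality therefore bounds the conditional expectation of $e^{uX_p}$ by
$$\exp\Big(\frac{u\delta_{p,n}}{4N}+\frac{u^2\beta_{p,n}^2}{8N}\Big).$$
Multiply these bounds, apply Markov's inequality and optimize in $u$. ∎

The next statement shows that the leading exponents in our theorems cannot be improved.

**Proposition 4.2.** *Under* (R), *for $a>0$, all limit points of $N^{-1}\log\mathbb P((\eta_n^N-\eta_n)(f)\ge a)$ as $N\to\infty$ lie in $[-I_n(a+),-I_n(a-)]$. In the setting of Theorem* 1.2, *the set $\mathcal C=\{\nu:(\nu-\eta_n)(f)\ge a\}$ satisfies*
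$$I_n(a-)\le\inf_{\mathcal C}\mathcal I_n\le I_n(a).$$

*Proof.* The upper bound follows from (1.4) on letting $N$, and then $\lambda$, tend to infinity.

The lower bound is the classical change of measure. Choose $g$ with $(\mu_n^g-\eta_n)(f)>a$. Under $\mathcal L_g\mathbb P$ we have $\|S_p\|_2\le N^{-1/2}$. By (3.4), Lemma 3.2 and induction, $\|\eta_p^N-\mu_p^g\|_2\to0$ under this measure. So the event has probability tending to $1$, and (3.5) converges in probability to $J(g)$. Its $\mathbb P$-probability is thus at least $e^{-N(J(g)+o(1))}$.

In the last assertion, the right inequality holds because twisted flows are admissible in the definition of $\mathcal I_n$. For the left one, take a sequence $(\mu_p)$ of finite cost with $\mu_n\in\mathcal C$. For $p=n,n-1,\dots,0$, replace $\log(d\mu_p/d\Phi_p(\mu_{p-1}))$ by a bounded truncation $g_p$, keeping the later twists fixed. As the truncation level grows, the $p$th measure converges in total variation and its cost converges. The later twisted steps and their costs are continuous in total variation. We obtain a twisted flow whose endpoint and cost are arbitrarily close to those of $(\mu_p)$. ∎

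Put $f_p=D_{\eta_p}\Phi_{p,n}(f)$. The limiting variance in the central limit theorem [10, Theorem 1.1] is
$$\sigma_n^2(f)=\sum_{p=0}^nv_p(\eta_{p-1}),\qquad v_p(\mu)=\mu\big[K_{p,\mu}(f_p^2)-(K_{p,\mu}f_p)^2\big].$$

**Corollary 4.3.** *Assume* (S), *and let $\sigma_*>0$. There is $c=c(\ell,\sigma_*)$ such that, for all $n$, $N$ and $y\ge0$, and all $f\in\operatorname{Osc}_1(E_n)$ with $\sigma_n(f)\ge\sigma_*$,*
$$\mathbb P\big(\sqrt N(\eta_n^N-\eta_n)(f)\ge y\big)\le\exp\Big(-\frac{y^2}{2\sigma_n^2(f)}+\frac{cy}{N^{1/6}}+\frac{cy^3}{\sqrt N}\Big).$$

*Proof.* Write $\sigma=\sigma_n(f)$, and let $C$ depend only on $\ell$. We claim that, for $0<\lambda\le1$ and every $g$,
$$\lambda(\mu_n^g-\eta_n)(f)-J(g)\le\lambda^2\sigma^2/2+C\lambda^3.\tag{4.1}$$
Put $\mu_p=\mu_p^g$ and $J_p=j_p(\mu_{p-1})$. Pinsker's inequality gives $|\mathcal A_p(\mu_{p-1})|\le\sqrt{J_p}$, so (3.3) yields $|\mu_p-\eta_p|\le\ell\sqrt{J(g)}$. The left side of (4.1) is thus negative unless $J(g)\le\ell^2\lambda^2$. We may therefore assume that $|\mu_p-\eta_p|\le\ell^2\lambda$ for all $p$.

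By Lemma 3.1, $\operatorname{osc}(f_p)\le C\rho^{n-p}$. Expanding each $\Phi_p$ at $\eta_{p-1}$ gives
$$(\mu_n-\eta_n)(f)\le\sum_p\mathcal A_p(\mu_{p-1})(f_p)+C\lambda^2.$$
The entropy inequality, followed by Taylor's formula for the log-Laplace transform of $f_p$ under $K_{p,\mu_{p-1}}(x,\cdot)$, gives
$$\lambda\mathcal A_p(\mu_{p-1})(f_p)-J_p\le\lambda^2v_p(\mu_{p-1})/2+C\lambda^3\operatorname{osc}(f_p)^3.$$
Finally, (3.1) gives $|v_p(\mu_{p-1})-v_p(\eta_{p-1})|\le C\lambda\operatorname{osc}(f_p)^2$. Summing proves (4.1).

Hence $I_{n,\lambda}(a)\ge\lambda a-\lambda^2\sigma^2/2-C\lambda^3$. Apply Theorem 1.1(ii) with $a=y/\sqrt N$, $\lambda=a/\sigma^2$ and $\varepsilon=N^{-1/3}/2$. With $u=yN^{-1/6}$, the errors in (1.3) are $O(u+u^2+u^3)=O(u+u^3)$. This proves the bound when $\lambda\le\min(1,L)$. Otherwise the bound is trivial for $c$ large enough. ∎

## 5. A variational perturbation analysis

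### 5.1. An extremal twisting lemma

Chernoff's method twists the model towards a most likely way of realizing an event. Here there may be many such ways, and the rate function need not be convex. We instead select a twist by maximizing a fractional moment of $\mathcal L_g$ on the event. Maximality forces the sampling errors to be small under the corresponding tilted law, up to a defect caused by a penalty on $g$.

Fix an event $A$ depending on $\xi_0,\dots,\xi_n$, with $\mathbb P(A)>0$. Fix also $0<\varepsilon\le1/2$, $\kappa\ge1$ and $B_0,\dots,B_n\ge0$. Set
$$\omega=\sqrt{\frac\kappa{\varepsilon N}},\qquad y=\frac{-\log\mathbb P(A)}{(1-\varepsilon)N}.$$
For a twist $g$, put $\gamma_p=\operatorname{osc}(g_p)$ and $s_p=\kappa(\gamma_p-B_p)_+$.

**Lemma 5.1.** *For every sufficiently small $\tau>0$ there are a twist $g$ and a probability measure $\mathbb Q$ carried by $A$ such that*
$$s_p\le2,\qquad|\mathbb E_{\mathbb Q}S_p|\le s_p+o(1),\qquad\|S_p\|_2\le s_p+4\omega,\tag{5.1}$$
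$$\sum_{p=0}^n\big[\mathbb E_{\mathbb Q}j_p(\eta^N_{p-1})+B_ps_p+s_p^2/\kappa\big]\le y+o(1),\tag{5.2}$$
$$\mathbb Q(F)\le\mathbb P(F)^{1/2}/\mathbb P(A)\quad\text{for every event }F.\tag{5.3}$$
*The norm is taken under $\mathbb Q$. The terms $o(1)$ tend to zero with $\tau$, all other parameters being fixed.*

*Proof.* Let $\varphi_p(t)=\frac\kappa2(t-B_p)_+^2$. Its derivative is $\kappa$-Lipschitz, and $\varphi_p'(\gamma_p)=s_p$. Define
$$Z(g)=\mathbb E[1_A\mathcal L_g^\varepsilon]\le1,\qquad\widetilde Z(g)=Z(g)\exp\Big(-\varepsilon N\sum_p\varphi_p(\gamma_p)\Big).$$
Since $\widetilde Z(0)=\mathbb P(A)$, we can choose $g$ with
$$\widetilde Z(g)\ge\mathbb P(A),\qquad\widetilde Z(g)\ge e^{-\varepsilon N\tau^2}\sup\widetilde Z.$$
The first inequality bounds the $\gamma_p$ independently of $\tau$. Let $d\mathbb Q=1_A\mathcal L_g^\varepsilon\,d\mathbb P/Z(g)$. Hölder's inequality gives $\mathbb E[1_F\mathcal L_g^\varepsilon]\le\mathbb P(F)^{1-\varepsilon}$, which proves (5.3).

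Let $g'$ be obtained from $g$ by replacing $g_p$ with $g_p+th$, where $t>0$. By Hoeffding's lemma,
$$\frac1N\log\frac{\mathcal L_{g'}}{\mathcal L_g}=t\eta_p^N(h)-\eta^N_{p-1}\big(\log K^g_{p,\eta^N_{p-1}}e^{th}\big)\ge tS_p(h)-\frac{t^2}8\operatorname{osc}(h)^2.\tag{5.4}$$
If $\operatorname{osc}(h)\le1$, the penalty $\varphi_p$ increases by at most $ts_p+\kappa t^2/2$. Comparing $\widetilde Z(g')$ with $\widetilde Z(g)$ gives
$$\log\mathbb E_{\mathbb Q}e^{\varepsilon NtS_p(h)}\le\varepsilon N(\tau^2+ts_p+\kappa t^2)\qquad(t>0).$$
Jensen's inequality with $t=\tau$ gives the bound on $\mathbb E_{\mathbb Q}S_p$. When $\varepsilon N\tau^2\le\log2$, Markov's inequality for $h$ and $-h$ gives
$$\mathbb Q(|S_p(h)|>s_p+u)\le4e^{-u^2/(4\omega^2)}.$$
Integrating this tail gives the bound on $\|S_p\|_2$.

Next use (5.4) with $h=-g_p$ and $t=\tau<1$. The penalty changes by at most $-\tau\gamma_ps_p+\kappa\tau^2\gamma_p^2/2$. The same comparison and Jensen's inequality yield
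$$\mathbb E_{\mathbb Q}S_p(g_p)\ge\gamma_ps_p-\tau(1+\kappa\gamma_p^2).\tag{5.5}$$
The left side is at most $\gamma_p$. If $s_p>2$, then $\gamma_p(s_p-1)>2/\kappa$, which contradicts (5.5) for small $\tau$. Thus $s_p\le2$.

Finally,
$$1\ge\mathbb E[1_A\mathcal L_g]=Z(g)\,\mathbb E_{\mathbb Q}\mathcal L_g^{1-\varepsilon}\ge\mathbb P(A)\exp\big((1-\varepsilon)\mathbb E_{\mathbb Q}\log\mathcal L_g\big).$$
Combine this with (3.5), (5.5) and the identity $\gamma_ps_p=B_ps_p+s_p^2/\kappa$ to obtain (5.2). ∎

### 5.2. Concentration at a fixed time

We prove Theorem 1.1(i). Let $A=\{(\eta_n^N-\eta_n)(f)\ge a\}$. We may assume that $a\le1$. Since $I_{n,\lambda}(a)\le\lambda$, we may also assume that
$$\mathbb P(A)\ge e^{-N\lambda}.\tag{5.6}$$
Apply Lemma 5.1, with $B_p$ and $\kappa$ to be chosen. We omit the terms $o(1)$: they are multiplied only by quantities bounded as $\tau\to0$, and they vanish in the final inequality.

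Write $\mu_p=\mu_p^g$ and $\Delta_p=\eta_p^N-\mu_p$. Under $\mathbb Q$, put $e_p=\|\Delta_p\|_2$ and $b_p=|\mathbb E_{\mathbb Q}\Delta_p|$. To treat both versions of the theorem together, set
$$(d_p,\omega_*)=\begin{cases}(e_p,\ \omega)&\text{under (R) alone},\\(b_p+e_p^2,\ \omega^2)&\text{under (R) and (R}'\text{)}.\end{cases}$$
Then $d_p\le2$, and $e_{-1}=b_{-1}=d_{-1}=0$. The errors satisfy
$$\Delta_p=S_p+\Delta_{p-1}D_{\mu_{p-1}}\Phi_p+\mathcal R_p(\eta^N_{p-1},\mu_{p-1})+\big[\mathcal A_p(\eta^N_{p-1})-\mathcal A_p(\mu_{p-1})\big].\tag{5.7}$$

Since $\mathbb Q(A)=1$, we have $a-(\mu_n-\eta_n)(f)\le b_n$. By (1.2) and (5.2),
$$I_{n,\lambda}(a)\le y+\mathcal E-\sum_p(B_ps_p+s_p^2/\kappa),$$
where
$$\mathcal E=\lambda b_n+\sum_p\big|\mathbb E_{\mathbb Q}j_p(\eta^N_{p-1})-j_p(\mu_{p-1})\big|.$$
It is therefore enough to choose the parameters so that
$$\mathcal E\le\sum_p(B_ps_p+s_p^2/\kappa)+C(\lambda\omega^2+\lambda^2\omega_*),\tag{5.8}$$
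with $C$ and $\kappa$ depending only on the permitted quantities. Multiplication by $(1-\varepsilon)N$ then gives (1.3). Under (R′), the last error term satisfies $\lambda^2\omega_*\le L\lambda\omega^2$.

Take $B_p=\lambda k_p$. Let $C_q$ denote constants that depend only on $\ell,n,L$ and $k_{q+1},\dots,k_n$. In particular, they do not depend on $\kappa$. Since $\gamma_p\le Lk_p+2$, Lemma 3.2 applies at time $p$ with a constant $C_{p-1}$. From (3.4), (5.1) and (5.7),
$$e_p\le s_p+4\omega+C_{p-1}e_{p-1},\qquad b_p\le s_p+\ell b_{p-1}+\ell e_{p-1}^2+C_{p-1}\gamma_pd_{p-1}.$$
Iterating and using $s_q\le2$, we obtain
$$e_p^2\le\sum_{q\le p}C_q(s_q+\omega^2),\qquad d_p\le\sum_{q\le p}C_q(s_q+\omega_*).\tag{5.9}$$

The recursion for $b_p$, Lemma 3.2 and $\lambda\gamma_p\le\lambda^2+\gamma_p^2$ give
$$\mathcal E\le C_n\lambda\sum_p(s_p+e_p^2)+\sum_{p\ge1}C_{p-1}(\lambda^2+\gamma_p^2)d_{p-1}.$$
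Since $\gamma_p\le B_p+s_p/\kappa$, we also have
$$\gamma_p^2d_{p-1}\le2B_p^2d_{p-1}+4s_p^2/\kappa^2.\tag{5.10}$$
Inserting (5.10) and (5.9), and using $\lambda\le L$, we get
$$\mathcal E\le\lambda\sum_qC_qs_q+C_0\Big(\kappa^{-2}\sum_qs_q^2+\lambda\omega^2+\lambda^2\omega_*\Big).$$
Choose $k_q=C_q$ in the order $q=n,n-1,\dots,0$, and then $\kappa=\max(1,C_0)$. This proves (5.8), and hence (1.3).

To deduce (1.4) for $x>0$, take
$$\varepsilon=\max\big\{(\lambda/x)^{1/2},\ (\lambda^4N/x^2)^{1/3}\big\}.$$
If this number exceeds $1/2$, then (1.4) is trivial for $c\ge2$. Under (R′), take $\varepsilon=(\lambda/x)^{1/2}$. ∎

### 5.3. Uniform concentration

We prove Theorem 1.1(ii) by establishing (5.8) under (S). Here $C$ depends only on $\ell$. With $\rho$ and $\bar\gamma$ as in Lemma 3.1, set
$$w_p=\rho^{(n-p)/2},\qquad B_p=\lambda k\sqrt{w_p},\qquad W=\sum_p\sqrt{w_p}\,s_p\le C.$$
We shall choose $\gamma_*\le\min(1,\bar\gamma)$ and $k\ge1$, and then $\kappa$ and $L$, subject to
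$$\kappa\ge6\ell^2/\gamma_*^2,\qquad L\le\min\big\{\gamma_*/(2k),\ \gamma_*^2/(2\ell^2),\ k^{-2}\big\}.\tag{5.11}$$
These constraints give $\gamma_p\le Lk+2/\kappa\le\gamma_*$. Lemma 3.1 thus applies to the twisted flow, and (3.3) gives $|\mu_p-\eta_p|\le C\gamma_*$.

*Step 1: localization.* For $h\in\operatorname{Osc}_1(E_p)$, Proposition 4.1 gives
$$\mathbb P\big(|(\eta_p^N-\eta_p)(h)|>\gamma_*\big)\le2\exp(1-2N\gamma_*^2/\ell^2).$$
By (5.3), (5.6) and (5.11),
$$\mathbb Q(|\Delta_p(h)|>C\gamma_*)\le3e^{-N\gamma_*^2/(2\ell^2)}\le\kappa/N\le\omega^2.\tag{5.12}$$

*Step 2: second moments.* Solve the linear recursion (5.7). This gives $\Delta_p=Y_p+Y_p'$, where $Y_p'$ collects the terms $\mathcal R_q$. By (3.4), (5.1) and Lemmas 3.1 and 3.2,
$$\|Y_p\|_2\le C\sum_{q\le p}\rho^{p-q}(s_q+\omega+\gamma_*e_{q-1}),\qquad\|Y_p'\|_1\le C\sum_{q\le p}\rho^{p-q}e_{q-1}^2.$$
Outside the event in (5.12),
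$$\Delta_p(h)^2\le|\Delta_p(h)||Y_p(h)|+C\gamma_*|Y_p'(h)|.$$
On that event, $\Delta_p(h)^2\le1$. Thus $e_p^2\le\omega^2+e_p\|Y_p\|_2+C\gamma_*\|Y_p'\|_1$, and so
$$e_p^2\le C\sum_{q\le p}\rho^{p-q}(s_q^2+\omega^2+\gamma_*e_{q-1}^2).$$
Multiply by $w_p$ and sum, using $\sum_{p\ge q}w_p\rho^{p-q}\le Cw_q$ and $w_q\le Cw_{q-1}$. For $\gamma_*$ small enough, the last term is absorbed by the left side. We obtain
$$U:=\sum_pw_pe_p^2\le C(W^2+\omega^2)\le C(W+\omega^2).\tag{5.13}$$

*Step 3: means.* Taking expectations in the solved recursion gives
$$b_p\le C\sum_{q\le p}\rho^{p-q}(s_q+e_{q-1}^2+\gamma_qd_{q-1}).\tag{5.14}$$
We claim that
$$V:=\sum_pw_pd_p\le C(W+\omega_*).\tag{5.15}$$
Under (R) alone, this follows from $V\le C\sqrt U$ and the first bound in (5.13). Under (R′), (5.14) gives $V\le C(W+U)+C\gamma_*V$. The claim then follows after decreasing $\gamma_*$ if necessary.

*Step 4: conclusion.* By (5.14) and Lemma 3.2,
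$$\mathcal E\le C\lambda(W+U)+C\sum_p(\lambda^2w_p+\gamma_p^2)d_{p-1}.$$
Using (5.10), (5.13) and (5.15), we find $C_*=C_*(\ell)\ge1$ such that
$$\mathcal E\le C_*\Big[\lambda(W+\omega^2)+\lambda^2k^2(W+\omega_*)+\kappa^{-2}\sum_ps_p^2\Big].$$
Choose $k=2C_*$, and then $\kappa\ge C_*$ and $L$ satisfying (5.11). Since $\lambda k^2\le1$, the terms in $W$ add up to at most $\lambda kW=\sum_pB_ps_p$. This proves (5.8) with constants independent of $n$. ∎

### 5.4. Concentration of Feynman–Kac models

In this section constants depend only on those in (F). We normalize the potentials so that $1\le G_p\le\ell$. For a sequence of probability measures $m=(m_0,\dots,m_n)$, write
$$J_p(m)=\operatorname{Ent}(m_p|\Phi_p(m_{p-1})).$$
The following lemma, proved in Appendix A.3, allows us to discount the cost of the remote past.

**Lemma 5.2.** *There are $C$ and $\rho_1\in(0,1)$ with the following property. For every $n$ and $0<\varepsilon\le1$, there are $t\le C\log(1+1/\varepsilon)$ and weights*
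$$0\le w_p\le\min\{1+\varepsilon,\ C\rho_1^{\,n-p-t}\}$$
*such that $\mathcal I_n(m_n)\le\sum_pw_pJ_p(m)$ for every sequence $m$ of finite cost.*

*Proof of Theorem* 1.2. Put $z_0=1$ and $z_p=\eta^N_{p-1}(G_{p-1})$ for $p\ge1$.

*Step 1: an entropy inequality.* Let $\mathbb Q$ have finite entropy relative to $\mathbb P$, and put $m_p=\mathbb E_{\mathbb Q}\eta_p^N$. Define
$$H_p=\sup_{h\in\mathcal B(E_p)}\big\{m_p(h)-\mathbb E_{\mathbb Q}\log\Phi_p(\eta^N_{p-1})(e^h)\big\}\ge0.$$
Since $\mathbb E_{\mathbb Q}\log\mathcal L_g\le\operatorname{Ent}(\mathbb Q|\mathbb P)$ for every $g$, we have $N\sum_pH_p\le\operatorname{Ent}(\mathbb Q|\mathbb P)$.

For $p\ge1$, we have $\Phi_p(\eta^N_{p-1})(e^h)=\eta^N_{p-1}(Q_pe^h)/z_p$. Apply Jensen's inequality to the logarithm of the numerator, and Taylor's formula to $\log z_p$, using $z_p\ge1$. This gives
$$\mathbb E_{\mathbb Q}\log\Phi_p(\eta^N_{p-1})(e^h)\le\log\Phi_p(m_{p-1})(e^h)+\tfrac12\operatorname{Var}_{\mathbb Q}(z_p).$$
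The variational formula for entropy now gives $J_p(m)\le H_p+\frac12\operatorname{Var}_{\mathbb Q}(z_p)$, and this also holds for $p=0$. By Lemma 5.2,
$$N\mathcal I_n(m_n)\le(1+\varepsilon)\operatorname{Ent}(\mathbb Q|\mathbb P)+\frac N2\sum_pw_p\operatorname{Var}_{\mathbb Q}(z_p).\tag{5.16}$$

*Step 2: conditioning.* Suppose that $A=\{\eta_n^N\in\mathcal C\}$ has probability $e^{-y}>0$. As in [2], let $\mathbb Q=\mathbb P(\cdot|A)$. Proposition 4.1 gives
$$\mathbb E\exp\big(N(z_p-\eta_{p-1}(G_{p-1}))^2/C\big)\le2\qquad(p\ge1).$$
By Jensen's inequality under $\mathbb Q$, it follows that $N\operatorname{Var}_{\mathbb Q}(z_p)\le C(1+y)$.

Take $\varepsilon=1/(1+y)$ in Lemma 5.2, and put $u_p=Nw_p\operatorname{Var}_{\mathbb Q}(z_p)$. Then
$$u_p\le C(1+y)\min\{1,\rho_1^{\,n-p-t}\},\qquad t\le C\log(2+y).$$
Apart from the last $C\log(2+y)$ indices, the $u_p$ have a bounded sum. Hence
$$\sum_p\log(1+u_p)\le C\log^2(2+y).\tag{5.17}$$

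*Step 3: reducing the variances.* We use Eldan's decomposition of measures [13], in the Gaussian channel form of El Alaoui and Montanari [12]. Under $\mathbb Q$, observe
$$Y_p=\sqrt{Nw_p}\,z_p+\zeta_p\qquad(0\le p\le n),$$
where the $\zeta_p$ are standard Gaussian variables, independent of each other and of the particles. Let $\mathbb Q^Y$ be the posterior law of the particle system, given by Bayes' formula.

The average of $\operatorname{Ent}(\mathbb Q^Y|\mathbb Q)$ is the mutual information, which equals the differential entropy of $Y$ minus that of $\zeta$. Gaussian laws maximize entropy for given variances, and $d\mathbb Q/d\mathbb P=e^y$ on $A$. Therefore
$$\mathbb E\operatorname{Ent}(\mathbb Q^Y|\mathbb P)\le y+\tfrac12\sum_p\log(1+u_p).$$
Comparison with the best affine estimator of $z_p$ from $Y_p$ gives
$$Nw_p\,\mathbb E\operatorname{Var}_{\mathbb Q^Y}(z_p)\le\frac{u_p}{1+u_p}\le\log(1+u_p).$$

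Every $\mathbb Q^Y$ is carried by $A$, so the mean of $\eta_n^N$ under it belongs to $\mathcal C$. Apply (5.16) to $\mathbb Q^Y$, average over $Y$, and use (5.17):
$$x\le(1+\varepsilon)y+2\sum_p\log(1+u_p)\le y+c\log^2(2+y).$$
In particular, $x$ is finite. If $y\le x$, this gives $y\ge x-c\log^2(2+x)$. If $y>x$, the conclusion is immediate. ∎

## Appendix

### A.1. Proof of Lemma 3.1

For $q\le i\le p$, the chain rule gives $\beta_{q,p}\le\beta_{q,i}\beta_{i,p}\le\ell\beta_{i,p}$. Summing the squares over $i$ gives $(p-q+1)\beta_{q,p}^2\le\ell^4$. Thus $\beta_{q,q+m}\le1/4$ for $m=\lceil16\ell^4\rceil$.

Next let $t=|\nu-\mu|>0$ and $\pi_x=(1-t)\mu+t\delta_x$. Then $|\pi_x-\mu|\le t$ and $|\pi_x-\nu|\le2t$. For $h\in\operatorname{Osc}_1$, expand $\Phi_p(\pi_x)(h)-\Phi_p(\pi_{x'})(h)$ at $\mu$ and at $\nu$. The remainders are at most $2\ell t^2$ and $8\ell t^2$. Comparing the two expansions gives
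$$\beta(D_\nu\Phi_p-D_\mu\Phi_p)\le10\ell|\nu-\mu|.$$

Over a block of $m$ steps, the sequence $(\mu_i)$ stays within $C\bar\gamma$ of the exact flow with the same starting point. The two products of derivatives therefore differ by at most $C\bar\gamma$ in the seminorm $\beta$. For $\bar\gamma$ small, each full block has coefficient at most $1/2$. An incomplete block has coefficient at most $\ell^m$, and submultiplicativity ends the proof. ∎

### A.2. Proof of Lemma 3.2

Drop the time index. We may assume that $\gamma>0$, $0\le g\le\gamma$ and $0\le h\le1$. The derivative of $t\mapsto K_\mu^{tg}h$ is a covariance of $g$ and $h$, so $|\mathcal A(\mu)|\le\gamma$.

The functions $u=(e^g-1)/\gamma$ and $v=(ge^g-e^g+1)/\gamma^2$ take values in $[0,C]$. Writing $K$ for $K_\mu$, we have
$$K^gh-Kh=\gamma\,\frac{K(uh)-Ku\,Kh}{1+\gamma Ku},$$
$$K^gg-\log Ke^g=\gamma^2\Big[\frac{Kv}{1+\gamma Ku}-(Ku)^2\int_0^1\frac{s\,ds}{(1+s\gamma Ku)^2}\Big].$$
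Thus $\mathcal A(\mu)(h)/\gamma$ and $j(\mu)/\gamma^2$ both have the form $F(\mu)=\mu[\Theta(K_\mu w)]$. Here $w$ takes values in $[0,C]^3$, and $\Theta$ and its first two derivatives are bounded on this cube by a constant depending only on $\Gamma$. We have
$$F(\nu)-F(\mu)=\Delta[\Theta(K_\mu w)]+\nu[\Theta(K_\nu w)-\Theta(K_\mu w)].$$
By (3.1), this has $\mathbb L_2$ norm at most $C\|\Delta\|_2$.

Now assume (R′). The first term has mean at most $C|\mathbb E\Delta|$ in absolute value. Introduce the deterministic functions $\theta_i=\partial_i\Theta(K_\mu w)$. By Taylor's formula and (3.1), the second term differs from $\sum_i\nu[\theta_i(K_\nu-K_\mu)w_i]$ by at most $C\|\Delta\|_2^2$ in $\mathbb L_1$. Finally,
$$\nu[\theta_i(K_\nu-K_\mu)w_i]=\big[\nu(\theta_iK_\nu w_i)-\mu(\theta_iK_\mu w_i)\big]-\Delta(\theta_iK_\mu w_i).$$
By (R′), the mean of this expression is at most $C(|\mathbb E\Delta|+\|\Delta\|_2^2)$ in absolute value. ∎

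### A.3. Proof of Lemma 5.2

Write $J_p=J_p(m)$ and $m_p'=\Phi_p(m_{p-1})$. We use the Hellinger distance, normalized by
$$\operatorname{Hel}(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\operatorname{Ent}(\mu|\nu).$$

*Step 1: Hellinger stability.* Reweighting two probability measures by a function with values in $[1,\ell]$, and normalizing, multiplies their distance by at most $2\sqrt\ell$. This follows by applying
$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|}$$
to the square roots of the reweighted densities. Every Markov kernel $P$ also satisfies $\operatorname{Hel}(\mu P,\nu P)^2\le\beta(P)\operatorname{Hel}(\mu,\nu)^2$. This is a case of the contraction of Csiszár divergences by the Dobrushin coefficient [9].

The map $\Phi_{q,p}$ reweights by $Q_{q,p}1$ and then applies $P_{q,p}$. By (F), its Lipschitz constant for $\operatorname{Hel}$ is at most $C\rho^{(p-q)/2}$. Telescoping and the Cauchy–Schwarz inequality give
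$$\operatorname{Hel}(m_p',\eta_p)^2\le\Big(C\sum_{q<p}\rho^{(p-q)/2}\sqrt{J_q}\Big)^2\le C\sum_{q<p}\rho^{(p-q)/2}J_q.\tag{A.1}$$

*Step 2: joining the two flows.* Fix $0\le k\le n$, and set
$$\theta_p=2^{-(k-p)_+},\qquad\mu_p=\theta_pm_p+(1-\theta_p)\eta_p.$$
Then $\mu_n=m_n$, and $J_p(\mu)=J_p$ for $p>k$. By convexity, $J_0(\mu)\le\theta_0J_0$.

For $1\le p\le k$, the ratio form of $\Phi_p$ gives
$$\pi:=\Phi_p(\mu_{p-1})=\theta'm_p'+(1-\theta')\eta_p,\qquad\theta'=\theta_{p-1}\frac{m_{p-1}(G_{p-1})}{\mu_{p-1}(G_{p-1})}.$$
Since $\theta_{p-1}=\theta_p/2\le1/2$, we have
$$|\theta_p-\theta'|\le\ell\theta_p,\qquad\pi\ge\frac{\theta_p}{2\ell}(m_p'+\eta_p).$$
Put $\nu=\theta_pm_p'+(1-\theta_p)\eta_p$. Then $\operatorname{Ent}(\mu_p|\nu)\le\theta_pJ_p$ by convexity, and
$$\chi^2(\nu|\pi)=(\theta_p-\theta')^2\int\frac{(dm_p'-d\eta_p)^2}{d\pi}\le4\ell^3\theta_p\operatorname{Hel}(m_p',\eta_p)^2.$$
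The entropy inequality gives $\mu_p(\log\frac{d\nu}{d\pi})\le\operatorname{Ent}(\mu_p|\nu)+\log\nu(\frac{d\nu}{d\pi})$. Hence
$$J_p(\mu)\le2\operatorname{Ent}(\mu_p|\nu)+\chi^2(\nu|\pi).$$
Fix $\rho_1$ with $\max(1/2,\sqrt\rho)<\rho_1<1$. Summing over $p$ and using (A.1), we find $C_1\ge1$ such that
$$\mathcal I_n(m_n)\le\sum_{p>k}J_p+C_1\sum_{p\le k}\rho_1^{\,k-p}J_p.\tag{A.2}$$
This also holds for $k<0$, by the definition of $\mathcal I_n$.

*Step 3: averaging over the joining time.* Put $\alpha=(1-\rho_1)/C_1$. Let $t$ be the least integer with $(1+\alpha)^t\ge1+1/\varepsilon$. Let $T$ take values in $\{0,\dots,t-1\}$, with $\Pr(T=j)$ proportional to $(1+\alpha)^j$. Summing the geometric series shows that
$$\Pr(T=j)\le\alpha\big(\Pr(T\le j)+\varepsilon\big).$$
Average (A.2) with $k=n-T$. The coefficient of $J_{n-i}$ is
$$w_{n-i}=\Pr(T>i)+C_1\sum_{j\le i}\Pr(T=j)\rho_1^{\,i-j}.$$
It is at most $\Pr(T>i)+\Pr(T\le i)+\varepsilon=1+\varepsilon$. For $i\ge t$, it is also at most $C_1\rho_1^{\,i-t}$. These weights have the required properties. ∎
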